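# On the Degree Threshold for Convex Combinations of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex combinations of determinantal point processes (DPPs) admit efficient inference when the number of kernels is small. Polynomially many kernels are known to express any distribution proportional to a bounded-degree pseudo-Boolean function with nonnegative *coefficients*. We ask what happens when only the *values* are required to be nonnegative, and answer this for every degree. For exact representation on $n$ items, two kernels suffice at degree one, whereas degree two already requires $2^{\Omega(n)}$. For approximation within a small constant in total variation or Kullback–Leibler divergence, the threshold lies elsewhere. The worst-case number of kernels is $n^{\Theta(1)}$ at degrees two and three, and $2^{\Theta(n)}$ from degree four on. Non-diagonal kernels are indispensable, since exponentially many diagonal ones are needed at degree two. The upper bound rests on a structure theorem: every nonnegative cubic on the Boolean cube is close to a polynomial in a bounded number of linear forms. The approximation lower bounds hold even for strongly Rayleigh components.

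**Keywords:** Determinantal point processes, Convex combination, Pseudo-Boolean functions

## 1. Introduction

Recommendation, search, and summarization all call for probability distributions over subsets of items. Determinantal point processes (DPPs) are a standard choice, because they model diversity and support normalization, conditioning, and sampling in polynomial time (Kulesza and Taskar, 2012).

However, a DPP cannot express even one positively correlated pair of items. A *convex combination of DPPs* (CC-DPP) removes this restriction, at an inference cost proportional to its *size*, the number of kernels. The issue is then which distributions admit CC-DPPs of small size.

Matsuoka et al. (2021) identified one such class. If $f(x)=\sum_T a_T\prod_{u\in T}x_u$ has degree $d$ and every $a_T$ is nonnegative, then $O(n^d)$ diagonal kernels express the distribution proportional to $f$. Their construction spends one kernel on each monomial, so it needs the sign condition. To define a distribution, though, we only need $f\ge 0$. Cut functions and squared deviations such as $(\sum_u x_u-k)^2$ are nonnegative but have negative coefficients. This leads to our question:

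*Does bounded degree alone guarantee a small CC-DPP? If not, up to which degree does it?*

### 1.1. Our Contributions

Table 1 summarizes the answer. Its exponential entries are matched by the universal upper bound $2^{n-1}$ of Matsuoka et al. (2021).

Table 1: Worst-case size of a CC-DPP for a distribution proportional to a nonnegative function of degree at most $d$. The error $\epsilon>0$ is any sufficiently small constant.

| degree | exact | error $\epsilon$ | error $\epsilon$, diagonal kernels only |
|---|---|---|---|
| $d=1$ | $2$ | at most $2$ | at most $n+1$ |
| $d=2,3$ | $2^{\Theta(n)}$ | $n^{\Theta_\epsilon(1)}$ | $2^{\Theta(n)}$ |
| $d\ge4$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

**Exact Representation (Section 4).** Two kernels express every nonnegative function of degree one. An explicit quadratic requires $2^{\lfloor n/32\rfloor}$ kernels.

**Approximation up to Degree Three (Section 5).** For every $\epsilon>0$, every nonnegative cubic is approximated within $\epsilon$ by $n^{C(\epsilon)}$ kernels. We first show that nonnegativity forces a cubic to depend essentially on boundedly many linear forms. We then build random DPPs under which all of these forms are nearly constant.

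**Limits of Approximation (Section 6).** An explicit quartic requires $2^{\Omega(n)}$ kernels even for constant error. For quadratics, the exponent $C(\epsilon)$ must diverge as $\epsilon\to0$, and exponentially many kernels are needed if they are diagonal.

**A Compactly Representable Class (Section 7).** For nonnegative coefficients, we improve $O(n^d)$ to the optimal order $\Theta(n^{d-1})$. The bound extends to cut and coverage functions.

### 1.2. Scope of This Paper

All kernels are real and symmetric, and our lower bounds do not cover nonsymmetric DPPs. We study the dependence on $n$ for fixed error and make no attempt to optimize constants.

## 2. Related Work

Kulesza and Taskar (2011) used convex combinations of fixed-size DPPs ($k$-DPPs) for learning. Matsuoka et al. (2021) studied the expressive power of CC-DPPs. Besides the upper bounds above, they constructed a distribution requiring $n/2$ kernels and showed that the cut distribution of a triangle is not a single DPP. Anzai and Hino (2026) analyze the best approximation of a target by one DPP, and Ishibashi et al. (2026) express a model with attraction as an infinite mixture of DPPs. We know of no earlier superpolynomial lower bound on the size of a CC-DPP for a bounded-degree target. Nor do we know of a polynomial upper bound covering all nonnegative quadratics.

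Loconte et al. (2024) proved that a squared quadratic can require exponentially large monotone structured circuits for exact representation. Such bounds do not transfer directly to CC-DPPs, which are not known to have small circuits of this kind (cf. Zhang et al., 2020). Eldan and Gross (2018) and Austin (2019) approximate low-complexity Gibbs measures by mixtures of product distributions in transportation distance. Theorem 4 shows that, in total variation, products are inefficient even for a simple quadratic density.

Our structure theorem is a one-sided relative of the theorem of Dinur et al. (2007) that *bounded* low-degree functions are close to functions of few coordinates. Under nonnegativity alone, coordinates must be replaced by linear forms, as $(\sum_u s_u)^2/n$ shows.

We also borrow several techniques. Splitting the variables in Lemma 2 is a form of decoupling (see O'Donnell and Zhao, 2016). Sampling kernels in Theorem 3 follows the soft-covering idea of Wyner (1975). The rank argument in Theorem 2 follows Alon (1986) and Nisan and Wigderson (1996). Deducing normality from real roots, as in Lemma 6, goes back at least to Harper (1967).

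## 3. Preliminaries

This section fixes notation and collects the properties of DPPs that we use.

**Notations.** Let $V=\{1,\dots,n\}$ with $n\ge2$. We identify $S\subseteq V$ with $s\in\{-1,1\}^V$, where $s_u=1$ if and only if $u\in S$. Every function on the cube is a multilinear polynomial $f=\sum_T\hat f(T)s^T$, where $s^T=\prod_{u\in T}s_u$. Its degree is the same as in $0/1$ variables.

Unless stated otherwise, $\mathbb E$ and $\|\cdot\|_p$ refer to the uniform distribution $U$. Put
$$\mathcal F_{n,d}=\{f\ge0:\ \deg f\le d,\ \mathbb Ef=1\},\qquad q_f(s)=2^{-n}f(s).$$
We write $d_{\rm TV}$ for total variation distance and $D$ for Kullback–Leibler divergence in nats. The Euclidean norm of a vector is $|\cdot|$, and that of a matrix or tensor is $\|\cdot\|_F$. A linear form $\ell_a(s)=\sum_u a_us_u$ satisfies $\mathbb E\ell_a^2=|a|^2$ and $\mathbb E\ell_a^4\le3|a|^4$.

Bonami's lemma states that $\|g\|_4\le3^{d/2}\|g\|_2$ if $\deg g\le d$ (O'Donnell, 2014, Chapter 9). It extends to vector-valued $g$ by the triangle inequality for $\sum_i g_i^2$ in $L^2$. Together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it gives
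$$\|f\|_2\le\|f\|_4=O(1)\qquad(f\in\mathcal F_{n,3}).\tag{1}$$

### 3.1. DPPs and CC-DPPs

A DPP with marginal kernel $0\preceq K\preceq I$ satisfies $P(T\subseteq S)=\det K_T$. It is convenient to use the *centered kernel* $A=2K-I$, which may be any symmetric matrix of operator norm at most one. We denote the DPP by $P_A$. Expanding the determinant gives $\mathbb E_{P_A}s^T=\det A_T$. Hence the density $h_A$ of $P_A$ with respect to $U$ satisfies
$$h_A=\sum_T\det(A_T)\,s^T,\qquad \|h_A\|_2^2=\sum_T\det(A_T)^2.\tag{2}$$
A block-diagonal kernel gives independent blocks. In particular, diagonal kernels give the product distributions, and $P_0=U$.

A *CC-DPP of size $t$* is a distribution $r=\sum_{i=1}^t\lambda_iP_{A^i}$, with nonnegative *weights* $\lambda_i$ summing to one.

### 3.2. Strongly Rayleigh Distributions

A real polynomial is *stable* if it has no zero whose coordinates all have positive imaginary parts. A distribution $P$ is *strongly Rayleigh* (SR) if $\sum_SP(S)\prod_{u\in S}z_u$ is stable. DPPs and $k$-DPPs are SR, and so are marginals of SR distributions (Borcea et al., 2009). Every SR distribution has the following properties.

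- **(P1)** The numbers $c_{uv}=-\operatorname{Cov}_P(s_u,s_v)$, for $u\ne v$, and $e_u=\operatorname{Var}_Ps_u-\sum_{v\ne u}c_{uv}$ are nonnegative. Indeed, SR distributions are negatively correlated, and $P$ is a marginal of an SR distribution of fixed cardinality (Borcea et al., 2009, Theorem 4.2), whose covariance matrix has zero row sums. In this notation,
$$\operatorname{Var}_P\ell_a=\sum_ue_ua_u^2+\sum_{u<v}c_{uv}(a_u-a_v)^2.\tag{3}$$
- **(P2)** For $T\subseteq V$, the polynomial $\mathbb E_P\prod_{u\in T}(z_u+s_u)$ is stable. It is obtained from the generating polynomial of the marginal on $T$ by substituting $(z_u+1)/(z_u-1)$ and clearing denominators. This substitution maps the upper half-plane to the lower one, where real stable polynomials also have no zeros. For a DPP, the polynomial equals $\det(\operatorname{diag}(z)+A_T)$.
- **(P3)** If flipping one coordinate changes $g$ by at most one, then $P(|g-\mathbb E_Pg|>x)\le5e^{-x^2/(48n)}$ (Pemantle and Peres, 2014, Theorem 3.2).

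## 4. Bounds on the Number of Kernels for Exact Representation

We show that polynomial-size exact representation stops at degree one.

### 4.1. Upper Bound

**Theorem 1** *For every $f\in\mathcal F_{n,1}$, the distribution $q_f$ is a CC-DPP of size at most two. This bound is tight.*

**Proof** Write $f=1+\sum_ua_us_u$. Nonnegativity means $\sum_u|a_u|\le1$. By (2), the centered kernel $\pm vv^\top$ with $|v|\le1$ has density $1\pm\sum_uv_u^2s_u$. Let $a_u^\pm$ be the positive and negative parts of $a_u$, and let $\lambda=\sum_ua_u^+$. Then
$$f=\lambda\Big(1+\sum_u\frac{a_u^+}{\lambda}s_u\Big)+(1-\lambda)\Big(1-\sum_u\frac{a_u^-}{1-\lambda}s_u\Big)$$
is the desired representation, where a term of weight zero is omitted. For $f=1+(s_1-s_2)/2$, the covariance of $s_1$ and $s_2$ is $1/4$, so one DPP does not suffice. ■

With diagonal kernels, the $n+1$ densities $1$ and $1+\operatorname{sgn}(a_u)s_u$ suffice.

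### 4.2. Lower Bound

For an $n\times k$ matrix $W$, let $W_S$ consist of the rows indexed by $S$.

**Lemma 1** *Let $k\ge1$. Suppose that a CC-DPP $r$ of size $t$ vanishes on all sets of size $k-1$. Then there are $W^1,\dots,W^t\in\mathbb R^{n\times k}$ with $r(S)=\sum_i\det(W^i_S)^2$ whenever $|S|=k$.*

**Proof** A DPP can be sampled in two steps (Hough et al., 2006, Theorem 7). First, select each vector of an orthonormal eigenbasis of $K$ independently, with probability equal to its eigenvalue. Second, if the selected vectors are the columns of $W$, draw a set $S$ of the same cardinality with probability $\det(W_S)^2$.

The possible cardinalities therefore form an interval. If this interval contains $k$ but not $k-1$, then exactly $k$ eigenvalues equal one, and cardinality $k$ arises only when precisely their eigenvectors are selected. Thus each component of positive weight contributes a nonnegative multiple of a single $\det(W_S)^2$. We absorb the multiple into $W$. ■

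**Theorem 2** *Let $h=\lfloor n/32\rfloor\ge1$. Any CC-DPP equal to the distribution proportional to $(|S|-2h+1)^2$ has size at least $2^h$.*

**Proof** Apply Lemma 1 with $k=2h$ and rescale, so that $\sum_{i=1}^t\det(W_S^i)^2=1$ for all $|S|=2h$. For $h$-subsets $J,J'$ of $V$, we obtain
$$\mathbf 1[J\cap J'=\emptyset]=\sum_{i=1}^t\det\begin{pmatrix}W^i_J\\W^i_{J'}\end{pmatrix}^2,$$
since intersecting sets produce a repeated row. Regard both sides as matrices indexed by $(J,J')$.

The disjointness matrix on the left is nonsingular for $n\ge2h$ (Gottlieb, 1966), so its rank is $\binom nh\ge32^h$. By Laplace expansion, each matrix of determinants has rank at most $\binom{2h}h\le4^h$. Its entrywise square has rank at most $16^h$. Hence $t\cdot16^h\ge32^h$. ■

## 5. Approximation up to Degree Three

Allowing a constant error raises the threshold by two degrees.

**Theorem 3** *For every $\epsilon\in(0,1/2)$ there is $C(\epsilon)\le\exp(\epsilon^{-O(1)})$ with the following property. For every $n\ge2$ and $f\in\mathcal F_{n,3}$, some CC-DPP $r$ of size at most $n^{C(\epsilon)}$ satisfies*
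$$d_{\rm TV}(q_f,r)\le\epsilon\qquad\text{and}\qquad D(q_f\|r)\le\epsilon.$$

### 5.1. Structure of Nonnegative Cubics

Fix $f\in\mathcal F_{n,3}$ and $k\in\{2,3\}$. Define a matrix $F$, with rows indexed by $u\in V$ and columns by $(k-1)$-sets $J$, by
$$F_{uJ}=\hat f(J\cup\{u\})\ \text{ if }u\notin J,\qquad F_{uJ}=0\ \text{ if }u\in J.$$
By (1), $\|F\|_F=O(1)$. We show that the small singular values of $F$ carry little total weight.

**Lemma 2** *Let $0<\gamma\le1$, and let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $FF^\top$ with eigenvalue at most $\gamma$. Then $\|\Pi F\|_F^2=O(\gamma^{1/8})$, with an absolute implied constant.*

**Proof** By multilinearity, $f\ge0$ on all of $[-1,1]^V$. We evaluate $f$ at a random point of this solid cube.

Put $G=\Pi F$ and fix a partition $V=V_1\cup V_2$. Let $y$ be uniform on $\{-1,1\}^{V_2}$, and define
$$g_u(y)=\sum_{J\subseteq V_2}G_{uJ}\,y^J\qquad(u\in V_1).$$
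The matrix $\Gamma=\mathbb E\,gg^\top$ equals $G_0G_0^\top$ for a submatrix $G_0$ of $G$. Its operator norm is at most $\gamma$ and its trace is $O(1)$. Thus $\|\Gamma\|_F^2=O(\gamma)$.

Independently of $y$, let $\xi=3/2$ with probability $8/9$ and $\xi=-3$ otherwise. Then $\mathbb E\xi=1$, $\mathbb E\xi^2=3$, and $\mathbb E\xi^3=0$. For $\theta\ge1$, set $x=-\theta\xi g(y)\in\mathbb R^{V_1}$. Expand
$$f(x,y)=c_0(y)+\langle c_1(y),x\rangle+\langle c_2(y),x^{\otimes2}\rangle+\langle c_3,x^{\otimes3}\rangle .$$
Here $c_j$ is a symmetric tensor whose entries have degree at most $3-j$ in $y$, and $\mathbb E\|c_j\|_F^2=O(1)$ by (1). We take expectations term by term.

- The first term has mean one.
- The second has mean $-\theta\sum_{u\in V_1,\,J\subseteq V_2}F_{uJ}G_{uJ}$.
- The matrix $gg^\top$ is even in $y$, because $g$ is homogeneous. The matrix $c_2-\mathbb Ec_2$ is odd, because $c_2$ is affine. So the third term has mean $3\theta^2\langle\mathbb Ec_2,\Gamma\rangle=O(\theta^2\sqrt\gamma)$.
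- The fourth has mean zero, because $\mathbb E\xi^3=0$.

Obtain $x'$ by clipping each coordinate of $x$ to $[-1,1]$. Since $|x_u-x_u'|\le x_u^2$, Bonami's lemma gives
$$\mathbb E|x-x'|^2\le\sum_u\mathbb Ex_u^4=O\Big(\theta^4\sum_u\Gamma_{uu}^2\Big)=O(\theta^4\gamma).$$
As $|x'|\le|x|$, we also have
$$|f(x,y)-f(x',y)|\le|x-x'|\,\big(|c_1|+2\|c_2\|_F|x|+3\|c_3\|_F|x|^2\big).$$
The factor in parentheses has $L^2$ norm $O(\theta^2)$, by Cauchy–Schwarz and the vector-valued Bonami lemma. Clipping therefore changes the mean of $f$ by $O(\theta^4\sqrt\gamma)$, and
$$0\le\mathbb Ef(x',y)\le1-\theta\sum_{u\in V_1,\,J\subseteq V_2}F_{uJ}G_{uJ}+O(\theta^4\sqrt\gamma).$$

Now average over a uniformly random partition. Since $F_{uJ}=0$ for $u\in J$, the sum averages to $2^{-k}\langle F,\Pi F\rangle=2^{-k}\|\Pi F\|_F^2$. Taking $\theta=\gamma^{-1/8}$ proves the lemma. ■

The parity argument for the third term fails at degree four, where $c_2$ may be quadratic in $y$. The quartic of Section 6.2 has terms of this type.

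**Lemma 3** *For every $\delta\in(0,1/2)$ there is an integer $R\le\delta^{-O(1)}$ with the following property. For every $f\in\mathcal F_{n,3}$, there are vectors $a^1,\dots,a^R$ of norm at most one and a polynomial $p$ of degree at most three such that*
$$\|f-p(\ell_{a^1},\dots,\ell_{a^R})\|_2\le\delta .$$
*The absolute values of the coefficients of $p$ sum to at most $R$.*

**Proof** The parts of $f$ of degrees zero and one already have this form. Fix $k\in\{2,3\}$. For a tensor $\Theta$ of order $k$, put
$$\Lambda(\Theta)=\sum_{u_1,\dots,u_k\text{ distinct}}\Theta_{u_1\dots u_k}s_{u_1}\cdots s_{u_k}.$$
Then $\|\Lambda(\Theta)\|_2\le\sqrt{k!}\,\|\Theta\|_F$. The degree-$k$ part of $f$ is $\Lambda(\Theta)$, where $\Theta$ has entry $\hat f(\{u_1,\dots,u_k\})/k!$ at distinct indices and zero elsewhere.

Take $\Pi$ from Lemma 2 and put $Q=I-\Pi$. The rank of $Q$ is at most $\|F\|_F^2/\gamma=O(1/\gamma)$. Applying $\Pi$ to any one index of $\Theta$ gives a tensor of norm at most $\|\Pi F\|_F$. By telescoping,
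$$\|\Theta-Q^{\otimes k}\Theta\|_F\le k\|\Pi F\|_F=O(\gamma^{1/16}).$$

Expand $Q^{\otimes k}\Theta$ in an orthonormal basis of the range of $Q$. This gives $O(\gamma^{-3})$ product tensors, with coefficients $O(1)$. For unit vectors $a,b,c$, inclusion–exclusion yields
$$\Lambda(a\otimes b)=\ell_a\ell_b-\langle a,b\rangle,$$
$$\Lambda(a\otimes b\otimes c)=\ell_a\ell_b\ell_c-\langle a,b\rangle\ell_c-\langle a,c\rangle\ell_b-\langle b,c\rangle\ell_a+2\ell_{a\circ b\circ c}.$$
The entrywise product $a\circ b\circ c$ has norm at most one. It remains to take $\gamma$ to be a small constant multiple of $\delta^{16}$. ■

### 5.2. Random Kernels

Next we write the uniform distribution as an average of DPPs whose cardinality has reduced variance. The important point is that the cost in (iii) does not depend on the number of items.

**Lemma 4** *For $N\ge1$ and $\eta\in(0,1)$, there is a random $N\times N$ centered kernel $A$ such that*

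*(i) $\mathbb E_A\,h_A\equiv1$;*

*(ii) $\operatorname{Var}_{P_A}(\sum_us_u)=\eta N$ for every outcome of $A$;*

*(iii) $\mathbb E_A\|h_A\|_2^2\le\eta^{-3}$.*

**Proof** Let $A=\sqrt{1-\eta}\;O\operatorname{diag}(\sigma)O^\top$, where $O$ is a Haar orthogonal matrix and $\sigma$ is an independent uniform sign vector. For $|T|=k$, the Cauchy–Binet formula gives
$$\det A_T=(1-\eta)^{k/2}\sum_{|J|=k}\sigma^J\det(O_{T,J})^2.\tag{4}$$
This has mean zero for $k\ge1$, so (i) follows from (2).

Under $P_A$, we have $\operatorname{Var}s_u=1-A_{uu}^2$ and $\operatorname{Cov}(s_u,s_v)=-A_{uv}^2$. The variance in (ii) is thus $N-\|A\|_F^2=\eta N$.

For (iii), Cauchy–Binet and symmetry give $\mathbb E\det(O_{T,J})^2=\binom Nk^{-1}$. In the QR decomposition of an $N\times k$ standard Gaussian matrix $X$, the two factors are independent, and the first is distributed as $k$ columns of $O$. So $\det(X_T)^2$ is distributed as $\det(O_{T,J})^2$ times an independent variable. Such a factor can only increase the ratio of the second moment to the squared mean. Moreover, $\det(X_T)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_k^2$. Therefore
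$$\binom Nk^2\,\mathbb E\det(O_{T,J})^4\le\prod_{j=1}^k\frac{j+2}j=\binom{k+2}2.$$
By (2), (4), and the orthogonality of the monomials $\sigma^J$,
$$\mathbb E_A\|h_A\|_2^2\le\sum_{k\ge0}\binom{k+2}2(1-\eta)^k=\eta^{-3}.\qquad■$$

### 5.3. Proof of Theorem 3

Fix $\delta\in(0,1/8)$. Take $R$, $a^1,\dots,a^R$, and $p$ from Lemma 3. Set $\eta=(\delta/(21R))^2$ and $\tau=\sqrt{\eta/(2R)}$.

**Grouping the items.** Put $w_u=(a^1_u,\dots,a^R_u)$, so that $\sum_u|w_u|^2\le R$. The items with $|w_u|\le\tau/\sqrt n$ form one class, with center $0$. The other vectors $w_u$ lie in $O(\log(nR/\tau))$ shells of the form $\rho<|w|\le2\rho$. Cover each shell by at most $(1+4/\tau)^R$ balls of radius $\tau\rho$, and group its items by ball.

The total number $m$ of classes is at most $\exp(\delta^{-O(1)})\log n$. Replacing each $w_u$ by its center causes total squared error at most $\tau^2+\tau^2R\le\eta$. Hence the orthogonal projection $b^i$ of $a^i$ onto the vectors constant on classes satisfies $|a^i-b^i|\le\sqrt\eta$ and $|b^i|\le1$.

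**An infinite combination.** Let $A$ be block diagonal, with one independent kernel from Lemma 4 on each class. Then $\mathbb E_Ah_A\equiv1$ and $\mathbb E_A\|h_A\|_2^2\le\eta^{-3m}$.

Draw $A$, and then draw $s$ and $s'$ independently from $P_A$. Each of $s,s'$ is marginally uniform. By Lemma 4(ii),
$$\mathbb E\big(\ell_{b^i}(s)-\ell_{b^i}(s')\big)^2=2\eta|b^i|^2\le2\eta.$$
So $\ell_{a^i}(s)-\ell_{a^i}(s')$ has $L^2$ norm at most $\sqrt{2\eta}+2\sqrt\eta\le4\sqrt\eta$.

Consider a product of at most three of the forms $\ell_{a^i}$, and replace $s$ by $s'$ one factor at a time. By Hölder's inequality and $\mathbb E\ell_{a^i}^4\le3$, the product changes by at most $3\cdot4\sqrt\eta\cdot\sqrt3<21\sqrt\eta$ in $L^1$. Consequently,
$$\mathbb E|f(s)-f(s')|\le2\delta+21R\sqrt\eta=3\delta.$$

Give the kernel $A$ the nonnegative weight $\omega(A)=\mathbb E_{P_A}f$, and put $\varphi=\mathbb E_A[\omega(A)h_A]$. By Bayes' rule, $\varphi(s)=\mathbb E[f(s')\mid s]$. Hence $\|\varphi-f\|_1\le3\delta$.

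**A finite combination.** Draw independent copies $A^1,\dots,A^t$ of $A$, and let $\varphi_t=t^{-1}\sum_i\omega(A^i)h_{A^i}$. The function $f$ has $O(n^3)$ coefficients, so (1) gives $\omega(A)^2\le(\max f)^2=O(n^3)$. Thus
$$\mathbb E_{A^1,\dots,A^t}\|\varphi_t-\varphi\|_2^2=O(n^3\eta^{-3m}/t).$$
For some $t=O(n^3\eta^{-3m}\delta^{-2})$, there is therefore an outcome with $\|\varphi_t-f\|_1\le4\delta$. Its mean $\mathbb E\varphi_t$ is within $4\delta$ of one. So $g_0=\varphi_t/\mathbb E\varphi_t$ is the density of a CC-DPP of size $t$, and $\|g_0-f\|_1\le8\delta$.

**The divergence.** Add the uniform distribution as one more component, setting $g=(1-\delta)g_0+\delta$. Then $g\ge\delta$ and $\|g-f\|_1\le10\delta$. The CC-DPP $r$ with density $g$ satisfies
$$D(q_f\|r)=\mathbb E\big[f\ln(f/g)-f+g\big].$$
Where $f\le g$, the integrand is at most $g-f$. Where $f>g$, it is at most $(f-g)\ln(f/g)\le(f-g)(\ln(1/\delta)+f)$. By Cauchy–Schwarz and (1),
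$$D(q_f\|r)\le10\delta\big(1+\ln(1/\delta)\big)+\big(10\delta\,\mathbb Ef^3\big)^{1/2}=O(\sqrt\delta).$$
Take $\delta$ to be a small constant multiple of $\epsilon^2$. Both errors are then at most $\epsilon$, and the bound on $m$ gives $t+1\le n^{C(\epsilon)}$. ■

## 6. Lower Bounds for Approximation

We now show that neither the polynomial size nor the degree in Theorem 3 can be improved qualitatively. We work with total variation. The corresponding statements for Kullback–Leibler divergence follow from Pinsker's inequality.

Both proofs force some components to have reduced variance on many disjoint blocks. Given disjoint nonempty sets $B_1,\dots,B_m\subseteq V$ and a distribution $P$, define
$$Y_j=|B_j|^{-1/2}\sum_{u\in B_j}s_u,\qquad \nu(P)=\frac1m\sum_{j=1}^m\operatorname{Var}_PY_j .$$
Note that $\nu(U)=1$.

**Lemma 5** *Let $\beta,\delta\in(0,1)$ and $f\in\mathcal F_{n,d}$. Let $r$ be a convex combination of $t$ distributions, among which those with $\nu(P)\le1-\delta$ have total weight at least $\beta$. If $d_{\rm TV}(q_f,r)\le\beta\delta/4$, then*
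$$t\ge\frac{(\beta\delta/4)^2}{\mathbb Ef^2}\,e^{\delta^2m/24}.$$

**Proof** For a component with $\nu(P)\le1-\delta$, put $\mu_j=\mathbb E_PY_j$ and
$$\Omega_P=\Big\{s:\sum_j(Y_j-\mu_j)^2\le(1-\delta/2)m\Big\}.$$
Markov's inequality gives $P(\Omega_P)\ge\delta/2$.

Under $U$, the variables $\zeta_j=(Y_j-\mu_j)^2/(1+\mu_j^2)$ are independent and nonnegative, with mean one and second moment at most three. Thus $\mathbb Ee^{-z\zeta_j}\le e^{-z+3z^2/2}$ for $z\ge0$. On $\Omega_P$ we have $\sum_j\zeta_j\le(1-\delta/2)m$. The Chernoff bound with $z=\delta/6$ gives $U(\Omega_P)\le e^{-\delta^2m/24}$.

The union $\Omega$ of these sets has $r(\Omega)\ge\beta\delta/2$. Therefore
$$(\beta\delta/4)^2\le q_f(\Omega)^2\le\mathbb Ef^2\cdot U(\Omega)\le\mathbb Ef^2\cdot t\,e^{-\delta^2m/24}.\qquad■$$

### 6.1. Degree Two

**Theorem 4** *(a) For every $c>0$ there is $\epsilon>0$ such that, for all large $n$, some $f\in\mathcal F_{n,2}$ has the following property. Every convex combination $r$ of SR distributions with $d_{\rm TV}(q_f,r)\le\epsilon$ has at least $n^c$ components.*

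*(b) Let $f=(\sum_us_u)^2/n$. There is an absolute constant $\epsilon>0$ such that every CC-DPP $r$ with diagonal kernels and $d_{\rm TV}(q_f,r)\le\epsilon$ has size $2^{\Omega(n)}$.*

Both targets are squares of linear forms. The next lemma shows that the zero of such a density forces components of small variance.

**Lemma 6** *For every $a\in(0,1)$ there are $\epsilon\in(0,1/32]$ and $\tau>0$ with the following property. Let $w$ be a unit vector with entries in $[0,\tau]$, and put $Z=\ell_w$ and $f=Z^2$. If a convex combination $r$ of SR distributions has $d_{\rm TV}(q_f,r)\le\epsilon$, then its components with $\operatorname{Var}_PZ\le a$ have total weight at least $1/4$.*

**Proof** Let $P$ be SR, and let $\mu$ and $\sigma^2$ be the mean and variance of $Z$ under $P$. If $z$ is not real, the numbers $1/(zw_u)$ with $w_u>0$ lie in a common open half-plane, upper or lower. By (P2), we can therefore factor
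$$\mathbb E_P\prod_u(1+zw_us_u)=\prod_i(1+z\alpha_i)$$
with real $\alpha_i$. The left side is positive for real $|z|<1/\tau$, so $|\alpha_i|\le\tau$. Comparing the coefficients of $z$ and $z^2$ gives $\sum_i\alpha_i=\mu$ and $\sum_i\alpha_i^2=1-\sigma^2$. In particular, $\sigma\le1$.

For real $|z|\le1/(2\tau)$, apply $\ln(1+x)=x-x^2/2+O(|x|^3)$ to the factors on both sides. We obtain
$$\mathbb E_Pe^{z(Z-\mu)}=\exp\big(\sigma^2z^2/2+O(\tau|z|^3)\big).$$
Hence the Kolmogorov distance between the law of $Z$ and $N(\mu,\sigma^2)$ tends to zero as $\tau\to0$, uniformly over all $n,w,P$ with $\sigma^2\in[a,1]$. Indeed, any sequence of such instances has a subsequence on which $\sigma^2$ converges, and the continuity theorem for moment generating functions applies to it.

Let $\kappa\in(0,1]$ be a lower bound on $[-1,1]$ for all normal densities with $|\mu|\le8$ and $\sigma^2\in[a,1]$. Set $h=\kappa/4$ and $\epsilon=\kappa^2/32$. Choose $\tau$ so small that every SR distribution with such $\mu,\sigma^2$ has $P(|Z|\le h)\ge\kappa h$.

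Since $\mathbb E_{q_f}Z^2\le3$, we have $r(|Z|>6)\le1/12+\epsilon$. A component with $|\mu|>8$ gives this event probability at least $3/4$, by Chebyshev's inequality. These components therefore have total weight less than $1/4$.

If the lemma failed, the components with $|\mu|\le8$ and $\sigma^2>a$ would have weight at least $1/2$. Then $r(|Z|\le h)\ge\kappa^2/8$, whereas $q_f(|Z|\le h)\le h^2=\kappa^2/16$. The difference exceeds $\epsilon$, a contradiction. ■

**Proof of Theorem 4** For (b), take singleton blocks and $w_u=n^{-1/2}$. Every product distribution has $\operatorname{Var}_PZ=\nu(P)$. Apply Lemma 6 with $a=1/2$, and then Lemma 5 with $\beta=1/4$ and $\delta=1/2$. Since $\mathbb Ef^2\le3$, we obtain $t\ge e^{n/96}/3072$ for large $n$.

For (a), fix $\alpha\in(0,1/4]$ with $1/(288\alpha)>c$, and put $\rho=(1-\alpha)^{-2}$. Take as many disjoint blocks as possible with sizes $n_1=1$ and $n_{j+1}=\lceil\rho n_j\rceil$. We have $n_1+\dots+n_j=O_\alpha(\rho^j)$ and $\ln\rho\le8\alpha/3$. So the number of blocks is $m\ge(\ln n)/(3\alpha)$ for large $n$.

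Put $w_u=(mn_j)^{-1/2}$ for $u\in B_j$, and $w_u=0$ outside the blocks. Then $|w|=1$ and $\max_uw_u=m^{-1/2}\to0$. Let $Z=\ell_w$ and $f=Z^2$.

Write $u\not\sim v$ if no block contains both items. In that case $|w_u-w_v|\ge\alpha\max\{w_u,w_v\}$. Applying (3) to each $Y_j$ and to $Z$ gives, for every SR distribution $P$,
$$\nu(P)=\sum_ue_uw_u^2+\sum_{u<v,\ u\not\sim v}c_{uv}(w_u^2+w_v^2)\le\frac2{\alpha^2}\operatorname{Var}_PZ.$$
By Lemma 6 with $a=\alpha^2/4$, the components with $\nu(P)\le1/2$ have weight at least $1/4$. Lemma 5 now gives
$$t\ge e^{m/96}/3072\ge n^{1/(288\alpha)}/3072\ge n^c$$
for large $n$. ■

### 6.2. Degree Four

Let $m=\lfloor n/2\rfloor\ge2$ and $B_j=\{2j-1,2j\}$. Put
$$\pi_j=s_{2j-1}s_{2j},\qquad Z=\frac1{\sqrt m}\sum_{j=1}^m\pi_j,\qquad f=\frac{(Z+\sqrt3)^2}4.\tag{5}$$
Thus $f$ is the square of an affine function of the cut size in a matching. Under $U$, the $\pi_j$ are independent uniform signs. So $f\in\mathcal F_{n,4}$ and $\mathbb Ef^2\le2$.

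**Theorem 5** *There is an absolute constant $\epsilon>0$ such that, for $f$ in (5), every convex combination $r$ of SR distributions with $d_{\rm TV}(q_f,r)\le\epsilon$ has $2^{\Omega(n)}$ components.*

Lemma 4 reduces the variance of $\sum_us_u$ at a cost independent of $n$. In contrast, the variance of $Z$ can be reduced only by changing many individual pairs.

**Lemma 7** *Every SR distribution $P$ satisfies $\operatorname{Var}_PZ\ge1-5(1-\nu(P))$.*

**Proof** Fix $j\ne k$. By (P2), the polynomial
$$H(z,z')=\mathbb E_P\Big[\prod_{u\in B_j}(z+s_u)\prod_{u\in B_k}(z'+s_u)\Big]$$
is stable. Its part of degree four is $z^2z'^2$. We claim that
$$H(z,z')=\det\begin{pmatrix}zI+C&N\\N^\top&z'I+C'\end{pmatrix}\tag{6}$$
for real $2\times2$ matrices, with $C$ and $C'$ symmetric. For a DPP, this is immediate from (P2).

In general, a real stable bivariate polynomial of degree $d$ equals $\pm\det(zM+z'M'+M'')$ for real symmetric $d\times d$ matrices with $M,M'\succeq0$ (Borcea and Brändén, 2010, Theorem 1.13 and Corollary 6.7). Here $\pm\det(zM+z'M')=z^2z'^2$, so the sign is positive and $\det(M+M')=1$. A determinant-preserving congruence makes $M+M'=I$ with $M$ diagonal. The diagonal of $M$ must then be $(1,1,0,0)$ up to order. This proves (6).

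For $2\times2$ matrices, $\operatorname{adj}(zI+C)=zI+\operatorname{adj}C$. Expanding (6) by the Schur complement gives
$$H=\det(zI+C)\det(z'I+C')-\operatorname{tr}\big[(zI+\operatorname{adj}C)N(z'I+\operatorname{adj}C')N^\top\big]+(\det N)^2.\tag{7}$$
The coefficient of $z'^2$ shows that $\det(zI+C)=\mathbb E_P\prod_{u\in B_j}(z+s_u)$. Thus $\det C=\mathbb E_P\pi_j$, and
$$\|C\|_F^2=(\operatorname{tr}C)^2-2\det C=2(1-\operatorname{Var}_PY_j)=:b_j.$$
In particular, $b_j\ge0$ and $(\mathbb E_P\pi_j)^2\le|\det C|\le b_j/2$. The same statements hold for $C'$ and $b_k$.

Subtracting the first product on the right of (7) from $H$ therefore leaves
$$\operatorname{Cov}_P\big(\pi_j+\sqrt2\,zY_j,\ \pi_k+\sqrt2\,z'Y_k\big).$$
Comparing the coefficients of $zz'$ gives
$$\|N\|_F^2=\sum_{u\in B_j,\,v\in B_k}c_{uv}=:\chi_{jk}.$$
Comparing the constant terms, and using $\|\operatorname{adj}C\|_F=\|C\|_F$, gives
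$$\operatorname{Cov}_P(\pi_j,\pi_k)\ge-\operatorname{tr}\big[(\operatorname{adj}C)N(\operatorname{adj}C')N^\top\big]\ge-\sqrt{b_jb_k}\,\chi_{jk}.$$

By (P1), $\sum_{k\ne j}\chi_{jk}\le2$. Since $\sqrt{b_jb_k}\le(b_j+b_k)/2$, we conclude that
$$m\operatorname{Var}_PZ\ge\sum_j\Big(1-\frac{b_j}2\Big)-2\sum_jb_j=m-5m\big(1-\nu(P)\big).\qquad■$$

**Proof of Theorem 5** Put $z_0=\sqrt3/2$. From (5), $\mathbb E_{q_f}Z=z_0$ and $\mathbb E_{q_f}Z^2=(\mathbb EZ^4+3)/4\le3/2$. Hence
$$\mathbb E_{q_f}(Z-z_0)^2\le3/4.$$
We transfer this bound to the components by truncation.

Flipping one coordinate changes $Z$ by at most $2/\sqrt m$. By (P3), there is an absolute constant $C_0\ge1$ such that $\mathbb E_P(Z-\mu)^4\le C_0$ for every SR distribution $P$, where $\mu=\mathbb E_PZ$. Set $L=512C_0$ and $\psi=\min\{(Z-z_0)^2,L\}$. There are two cases.

- Suppose $|\mu-z_0|\le\sqrt L/2$. Wherever $(Z-z_0)^2>L$, we have $|Z-z_0|\le2|Z-\mu|$, and so $(Z-z_0)^2\le16(Z-\mu)^4/L$. Thus $\mathbb E_P\psi\ge\operatorname{Var}_PZ-1/32$.
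- Suppose $|\mu-z_0|>\sqrt L/2$. With probability at least $1-256C_0/L^2\ge1/2$, we have $|Z-\mu|\le\sqrt L/4$. Thus $\mathbb E_P\psi\ge L/32\ge1$.

In either case, $\operatorname{Var}_PZ>7/8$ implies $\mathbb E_P\psi\ge27/32$.

Take $\epsilon=1/(32L)$. Then $\mathbb E_r\psi\le3/4+L\epsilon=25/32$. So the components with $\operatorname{Var}_PZ\le7/8$ have total weight at least $\beta=2/27$. By Lemma 7, each of them has $\nu(P)\le1-\delta$ with $\delta=1/40$. Since $\epsilon\le\beta\delta/4$, Lemma 5 gives $t=\Omega(e^{m/38400})$. ■

## 7. A Compactly Representable Class

We return to exact representation under a sign condition. A *conjunction* is a product of literals $x_u$ or $1-x_u$ on distinct items, where $x_u=(1+s_u)/2$.

**Theorem 6** *Fix $d\ge1$. Every distribution proportional to a nonnegative combination of conjunctions of at most $d$ literals is a CC-DPP of size $O(n^{d-1})$. This order is optimal, even for polynomials in $x$ with nonnegative coefficients.*

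**Proof** Group the conjunctions by what remains after deleting the literal of largest index. Put the constant term with the single literals. There are $O(n^{d-1})$ groups, and each sums to a conjunction times a nonnegative affine function of the other variables. Fixing coordinates is done by a diagonal block of the kernel. So two DPPs express each group, by Theorem 1.

For optimality, consider $f=\sum_{|T|=d}a_T\prod_{u\in T}x_u$ with all $a_T>0$. It vanishes on sets of size $d-1$ and equals $a_T$ on each $d$-set $T$. If $t$ kernels suffice, Lemma 1 gives $a_T=\sum_{i=1}^t\det(W_T^i)^2$ after rescaling. Thus $(a_T)$ lies in the image of a fixed polynomial map on $\mathbb R^{tnd}$. This image has measure zero unless $tnd\ge\binom nd$. ■

**Undirected Cut.** An edge $\{u,v\}$ contributes $x_u(1-x_v)+(1-x_u)x_v$ to the cut function. Hence $O(n)$ kernels express the cut distribution of any graph with nonnegative weights, however dense.

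**Weighted Coverage Functions.** We have $1-\prod_{u\in T}(1-x_u)=\sum_{u\in T}x_u\prod_{v\in T,\,v<u}(1-x_v)$. Hence $O(n^{d-1})$ kernels suffice when every element of the universe occurs in at most $d$ sets.

## 8. Conclusion

We determined the degrees at which nonnegative pseudo-Boolean functions always have polynomial-size CC-DPPs. We showed that (1) exact representation stops at degree one, (2) approximation extends to degree three and needs non-diagonal kernels, (3) degree four requires exponentially many components, even strongly Rayleigh ones, and (4) nonnegative coefficients lead to the tight order $n^{d-1}$. The growth rate of the optimal exponent in Theorem 3 as $\epsilon\to0$ remains open, as does the threshold for nonsymmetric kernels.

## References

Noga Alon. Decomposition of the complete $r$-graph into complete $r$-partite $r$-graphs. *Graphs Combin.*, 2:95–100, 1986.

So Anzai and Hideitsu Hino. Determinantal point process approximation under positive and negative dependence. *arXiv:2607.18849*, 2026.

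Tim Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 47(6):4002–4023, 2019.

Julius Borcea and Petter Brändén. Multivariate Pólya–Schur classification problems in the Weyl algebra. *Proc. Lond. Math. Soc.*, 101(1):73–104, 2010.

Julius Borcea, Petter Brändén, and Thomas M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22(2):521–567, 2009.

Irit Dinur, Ehud Friedgut, Guy Kindler, and Ryan O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.*, 160:389–412, 2007.

Ronen Eldan and Renan Gross. Decomposition of mean-field Gibbs distributions into product measures. *Electron. J. Probab.*, 23, 2018.

Daniel H. Gottlieb. A certain class of incidence matrices. *Proc. Amer. Math. Soc.*, 17(6):1233–1237, 1966.

Lawrence H. Harper. Stirling behavior is asymptotically normal. *Ann. Math. Statist.*, 38(2):410–414, 1967.

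J. Ben Hough, Manjunath Krishnapur, Yuval Peres, and Bálint Virág. Determinantal processes and independence. *Probab. Surv.*, 3:206–229, 2006.

Hideaki Ishibashi, Takahiro Kawashima, and Hideitsu Hino. Generalized determinantal point processes for attraction and repulsion with distinct interaction kernels. *arXiv:2610.12894*, 2026.

Alex Kulesza and Ben Taskar. $k$-DPPs: Fixed-size determinantal point processes. In *ICML*, pages 1193–1200, 2011.

Alex Kulesza and Ben Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 5(2–3):123–286, 2012.

Lorenzo Loconte, Aleksanteri M. Sladek, Stefan Mengel, Martin Trapp, Arno Solin, Nicolas Gillis, and Antonio Vergari. Subtractive mixture models via squaring: Representation and learning. In *ICLR*, 2024.

Tatsuya Matsuoka, Naoto Ohsaka, and Akihiro Yabe. On the convex combination of determinantal point processes. In *ACML*, 2021.

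Noam Nisan and Avi Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity*, 6(3):217–234, 1996.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Ryan O'Donnell and Yu Zhao. Polynomial bounds for decoupling, with applications. In *CCC*, 2016.

Robin Pemantle and Yuval Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23(1):140–160, 2014.

Aaron D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21(2):163–179, 1975.

Honghua Zhang, Steven Holtzen, and Guy Van den Broeck. On the relationship between probabilistic circuits and determinantal point processes. In *UAI*, 2020.
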